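# Accuracy-First Differential Privacy and the Indivisibility of Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy-first differential privacy lets an analyst spend privacy gradually and stop once the result is good enough. With Gaussian noise this is free, because one large release can be assembled from many small ones. We ask whether the budget of an arbitrary mechanism can be paid in such instalments, and show that it cannot. For all $0<b<\rho$ and every finite $B$, we construct a task, under the usual substitution neighbourhood, that one $\rho$-zCDP mechanism solves with probability $0.99$. Yet every adaptive composition of arbitrary zCDP mechanisms, costing at most $b$ each and $B$ in total, solves it with probability at most $0.01$ on some dataset. For Rényi differential privacy at a single order $\alpha$, instalments are possible, and we determine their worst-case price as $\alpha\to\infty$. Replacing an $(\alpha,\epsilon)$-RDP mechanism by steps of cost at most $b<\epsilon$ takes total cost $\exp((\alpha-1)(\epsilon-b+o(1)))$, which a simple lottery attains. Our tasks are artificial and need very large datasets. The proofs rest on a method for transferring lower bounds on adaptive composition from arbitrary neighbourhood graphs to ordinary datasets.

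## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) is usually managed as a budget. Composition theorems say that small expenses add up to a large one, and much of private algorithm design consists of deciding how to divide the total.

The accuracy-first perspective (Ligett et al., 2017) relies on this divisibility. An analyst who does not know how much privacy a task needs would like to spend a little, inspect the result, and spend more if necessary. The Brownian mechanism (Whitehouse et al., 2022) allows this without waste. Räisä et al. (2025) explained why: it is a post-processing of a composition of Gaussian mechanisms, each paying for one increment of the budget. They also proved post-processing and composition theorems for ex-post Rényi DP (RDP) and ex-post zero-concentrated DP (zCDP). With these, the increments can be spent on any mechanisms.

This raises a basic question. *Can everything that is possible with budget $\rho$ be achieved in smaller increments, at a comparable total cost?* A positive answer would be a converse to the composition theorem, and a first step towards a Brownian mechanism for every problem.

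There is reason to expect one. For any fixed pair of datasets, a mechanism satisfying Gaussian DP is a post-processing of a Gaussian mechanism (Dong et al., 2022), so it divides into arbitrarily small pieces at no loss. We show that once the same pieces must work for all datasets, the answer is negative. A single release at $\rho=1$ can do something that a million adaptively chosen releases at $\rho=0.99$ cannot.

**Contributions**

1. We prove that zCDP budgets are indivisible (Theorem 3.4). This holds at every budget, for every cap below that budget, and for every finite total. The steps may be arbitrary ex-post zCDP mechanisms.
2. We determine the exponential rate, as $\alpha\to\infty$, of the price of dividing an RDP budget of order $\alpha$ (Theorem 3.6). At this scale, nothing beats repeatedly running the whole mechanism with a small probability.
3. We give a transfer theorem that encodes any finite neighbourhood graph in ordinary datasets and carries lower bounds on adaptive composition with it (Section 4).
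4. We construct a graph with a sharp privacy threshold, below which earlier releases give almost no help to later ones (Section 5).

**Table 1.** Worst-case total cost of replacing one mechanism by steps of cost at most $b$, up to a small constant error probability.

| Mechanism | Cap | Total cost |
|---|---|---|
| Gaussian, $\rho$-zCDP | any $b>0$ | $\rho$ |
| Arbitrary, $\rho$-zCDP | $b\ge\rho$ | $\rho$ |
| Arbitrary, $\rho$-zCDP | $b<\rho$ | unbounded\* |
| Arbitrary, $(\alpha,\epsilon)$-RDP, $\alpha\to\infty$ | $b<\epsilon$ | $e^{(\alpha-1)(\epsilon-b+o(1))}$ \* |

\*New in this paper.

### 1.1 Related Work

Privacy filters and odometers (Rogers et al., 2016; Feldman and Zrnic, 2021; Rogers et al., 2023; Regehr et al., 2026) account for a given sequence of mechanisms, and optimal composition theorems (Kairouz et al., 2015) give its worst-case privacy loss. These works concern how much a composition leaks. We ask what it can compute.

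Steinke (2025) asked whether Gaussian queries can match the exponential mechanism for private selection, and Leeman and Manurangsi (2025) showed that they nearly can. That question fixes one task and one kind of step. In the local model, Joseph et al. (2019) showed that protocols gain power when their privacy is better than the sum of their steps suggests. General-purpose accuracy-first methods, such as doubling (Ligett et al., 2017) and ex-post hyperparameter tuning (Ghazi et al., 2025), run a base mechanism at its full budget. Our results show that a step of that size cannot in general be avoided.

Our proofs use several known ideas. The threshold is a form of packing argument (Hardt and Talwar, 2010), and leakage is measured as in approximate max-information (Dwork et al., 2015). The hard mechanism combines the exponential mechanism (McSherry and Talwar, 2007) with bit sampling (Indyk and Motwani, 1998). The spectral bound for shifts is standard (Kesten, 1959; Lyons and Nazarov, 2011). Enlarging the universe to force an algorithm into a canonical form is in the spirit of Alon et al. (2019). In place of their Ramsey argument we use exchangeable limits, as in hypergraph limit theory (Austin, 2008; Elek and Szegedy, 2012).

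## 2 Background

**Common Notations** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. A dataset is a tuple $X\in U^n$ over a finite universe $U$, and $X_S$ is its restriction to $S\subseteq[n]$. The Hamming distance is $\operatorname{dist}$, and datasets at distance one are neighbours. Output spaces are standard Borel.

### 2.1 Differential Privacy Basics

For finite measures $P,Q$ with densities $p,q$ and for $x\ge0$, let $H_x(P\|Q)=\int(p-e^xq)_+$.

**Definition 2.1.** A *profile* is a nonincreasing function $\delta\colon[0,\infty)\to[0,\infty)$. It is *vanishing* if it tends to zero. A mechanism $\mathcal M$ *has profile* $\delta$ if it is $(x,\delta(x))$-DP for all $x\geq 0$, that is, if $H_x(\mathcal M(X)\|\mathcal M(X'))\le\delta(x)$ for all neighbours $X,X'$.

Put $\delta_1=\delta$ and $\delta_{j+1}(z)=\inf\{\delta(x)+e^x\delta_j(y):x,y\ge0,\ x+y=z\}$. Since $H_{x+y}(P\|R)\le H_x(P\|Q)+e^xH_y(Q\|R)$, the profile $\delta_j$ applies to datasets at distance at most $j$. It is vanishing if $\delta$ is, and
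$$\delta_j(jx)\le je^{jx}\delta(x).\tag{1}$$

A mechanism is $(\alpha,\epsilon)$-RDP if the Rényi divergence of order $\alpha>1$ between its outputs on neighbours is at most $\epsilon$. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$. These guarantees imply, respectively, the profiles
$$e^{-(\alpha-1)(x-\epsilon)}\qquad\text{and}\qquad e^{-(x-\rho)_+^2/(4\rho)}\tag{2}$$
(Mironov, 2017; Bun and Steinke, 2016).

A mechanism satisfies $\sqrt{2\rho}$-Gaussian DP (GDP) exactly when it has the profile
$$\delta^{\mathrm G}(x)=\mathbb E\,(1-e^{x-G})_+,\qquad G\sim\mathcal N(\rho,2\rho).\tag{3}$$
It is then $\rho$-zCDP (Dong et al., 2022).

### 2.2 Ex-Post Privacy

An ex-post mechanism returns its privacy cost as part of its output.

**Definition 2.2** (Räisä et al., 2025; see also Ghazi et al., 2025). A mechanism with output $(y,\epsilon)$, $\epsilon\ge0$, and densities $p_X$ is *$\alpha$-ex-post RDP* if, for all neighbours $X,X'$,
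$$\mathbb E_{(y,\epsilon)\sim p_{X'}}\left[e^{(1-\alpha)\epsilon}\left(\frac{p_X(y,\epsilon)}{p_{X'}(y,\epsilon)}\right)^{\alpha}\right]\le1 .$$
A mechanism with output $(y,\rho)$ is *ex-post zCDP* if this holds with $\epsilon=\alpha\rho$ for every $\alpha>1$.

Ordinary RDP and zCDP are the case of a constant cost. Both ex-post notions survive post-processing, and costs add under adaptive composition.

## 3 Paying in Instalments

In this section we state the main results. Proof ideas appear in the main text, and full proofs in Appendix A.

**Definition 3.1.** A *task* consists of a dataset space $U^n$, a finite output set, and, for each dataset, a set of outputs called *accurate*.

**Definition 3.2.** A *zCDP instalment mechanism with cap $b$* is a post-processing of a finite adaptive composition of ex-post zCDP mechanisms, each of which always reports a cost of at most $b$. Its *total cost* is the sum of the reported costs. An *$\alpha$-RDP instalment mechanism* is defined in the same way from $\alpha$-ex-post RDP mechanisms.

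Each step may depend on all earlier outputs and costs. There is no restriction on the number of steps, their output spaces, or their running time.

By a *$k$-step $\delta$-composition* we mean a post-processing of an adaptive composition of $k$ mechanisms with profile $\delta$. It is enough to study these, because small steps can be merged.

**Lemma 3.3.** Let $\theta,B>0$ and $k=\lfloor B/\theta\rfloor+1$. Every instalment mechanism with cap $b$ can be coupled with a post-processed adaptive composition of $k$ mechanisms so that the outputs agree whenever the total cost is at most $B$. These $k$ mechanisms are $(b+\theta)$-zCDP in the zCDP case, and $(\alpha,b+\theta)$-RDP in the RDP case.

### 3.1 Concentrated Differential Privacy

**Theorem 3.4.** For all $0<b<\rho$, $B>0$ and $\beta\in(0,1)$, there is a task with the following properties.

1. Some $\sqrt{2\rho}$-GDP, and hence $\rho$-zCDP, mechanism is accurate with probability at least $1-\beta$ on every dataset.
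2. For every zCDP instalment mechanism with cap $b$, there is a dataset on which
$$\Pr(\text{the output is accurate and the total cost is at most }B)\le\beta .$$

The condition $b<\rho$ is sharp, since one step suffices when $b=\rho$. The second property is an ex-post statement, so it also covers mechanisms whose total cost is random and data-dependent.

**Corollary 3.5.** The second property also holds for every finite adaptive composition of Gaussian and Brownian mechanisms, with arbitrary queries and noise levels, when each is charged its usual zCDP cost.

*Proof.* A Brownian mechanism is a post-processing of Gaussian steps with the same total cost (Räisä et al., 2025, Theorem 5.2). Stop before any step that would take the total above $B$. Write each remaining Gaussian step as the average of $\lceil B/b\rceil$ independent noisier ones. This keeps the total cost and gives cap $b$. ∎

### 3.2 Rényi Differential Privacy

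At a single order, a budget can always be divided, but the price is exponential.

**Theorem 3.6.** Let $0<b<\epsilon$ and $\beta\in(0,1)$.

1. For every $\alpha>1$, every $(\alpha,\epsilon)$-RDP mechanism is within total variation distance $\beta$, on all datasets, of an $\alpha$-RDP instalment mechanism with cap $b$ and total cost at most
$$b\left\lceil\frac{e^{(\alpha-1)\epsilon}-1}{e^{(\alpha-1)b}-1}\,\ln\frac1\beta\right\rceil .$$
2. For every $\tau\in(0,\epsilon-b)$ and all sufficiently large $\alpha$, there is a task on which some $(\alpha,\epsilon)$-RDP mechanism is accurate with probability at least $1-\beta$ on every dataset, while every $\alpha$-RDP instalment mechanism with cap $b$ has a dataset on which
$$\Pr\big(\text{the output is accurate and the total cost is at most }e^{(\alpha-1)(\epsilon-b-\tau)}\big)\le\beta .$$

### 3.3 A Threshold Theorem

Both lower bounds come from one statement about profiles. It gives a task that is solvable at privacy level $\epsilon$ with an arbitrarily light tail. A composition of steps at a slightly lower level $\epsilon'$ succeeds only about as often as one of their guarantees fails.

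**Theorem 3.7.** Let $0<\epsilon'<\epsilon$, and put
$$\gamma=\frac{\epsilon-\epsilon'}2,\qquad u=\left\lceil\frac9{\epsilon-\epsilon'}\right\rceil,\qquad c=\frac{1-e^{-\gamma}}4,\qquad C=120\,u\,e^{(2u+2)\epsilon'}.$$
For every vanishing profile $\delta$, strictly positive profile $\delta^*$, integer $k\ge1$ and $\eta>0$, there are a task and a distribution $\pi$ on its datasets such that:

1. some mechanism that is $(x,\delta^*(x))$-DP for all $x\ge\epsilon$ is accurate with probability at least $c$ on every dataset;
2. for $X\sim\pi$, every $k$-step $\delta$-composition is accurate with probability at most $Ck\,\delta(\epsilon')+\eta$.

*Proof idea for Theorems 3.4 and 3.6.* Place $t$ copies of this task on disjoint records, and ask for at least one to be solved. For RDP, a constant $t$ suffices, and (2) gives the exponent. For zCDP, take $\epsilon$ large and attempt each copy only with probability about $e^{-\epsilon^2/(4\rho)}$, which makes the mechanism GDP. Steps of cost $b$ solve a given copy with probability about $e^{-\epsilon^2/(4b)}$, which is far smaller. ∎

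Sections 4 and 5 develop the proof of Theorem 3.7.

## 4 From Neighbourhood Graphs to Datasets

Our hard instance is a graph on which small steps learn very little. On ordinary datasets, by contrast, even a small step can learn something about every record. We therefore encode the vertices of the graph so that this information is useless.

Let $\mathcal H$ be a finite multigraph, possibly with loops, on a vertex set $V$. Each edge $e$ has a positive integer length $|e|$. Mechanisms on the encoded datasets will behave like mechanisms on $V$ with a weakened privacy guarantee: the output is partly resampled before neighbours are compared.

**Definition 4.1.** A *scrambled mechanism* with profile $\delta$ consists of a standard probability space with generic point $\zeta$, probability densities $(h_v)_{v\in V}$ on it, and a $\sigma$-algebra $\mathcal F_e$ for each edge. Let $\zeta^e$ be a conditionally independent copy of $\zeta$ given $\mathcal F_e$. We require
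$$\mathbb E\,\big(h_v(\zeta)-e^xh_w(\zeta^e)\big)_+\le\delta_{|e|}(x)\qquad\text{for all }x\ge0\tag{4}$$
whenever $v,w$ are the endpoints of $e$, in either order, and also whenever $v=w$ is any vertex. On input $v$, the output has density $h_v$.

A *scrambled $k$-step $\delta$-composition* draws input-independent randomness, runs $k$ adaptively chosen scrambled mechanisms with profile $\delta$, and returns a function of the transcript.

**Theorem 4.2.** Let $n=\sum_e|e|\geq 1$. Fix a finite set of answers and specify which are *correct* for each $v\in V$. Let $\delta$ be a vanishing profile. Suppose that for uniform $v$, every scrambled $k$-step $\delta$-composition is correct with probability at most $p$. Then for every $\eta>0$ there are a finite universe $U$ and disjoint nonempty sets $A_v\subseteq U^n$ such that:

1. if $X\in A_v$, $X'\in A_w$ and $\operatorname{dist}(X,X')=D<n$, then $\mathcal H$ has a path of length at most $D$ from $v$ to $w$;
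2. for uniform $v$ and uniform $X\in A_v$, every $k$-step $\delta$-composition on $U^n$ is correct with probability at most $p+\eta$.

*Proof idea.* Each edge $e$ owns $|e|$ records. A hash of any set of records reveals $v$ up to moves along the edges whose records are absent from the set. We let the universe grow and take a limit of the composition. The Aldous–Hoover theorem separates the information about $v$ from all other features of the records, and changing the records of $e$ resamples the features that involve them. ∎

## 5 A Graph with a Sharp Privacy Threshold

Fix the constants of Theorem 3.7, and let $d$ be the least even integer with $d\ge56e^{u\epsilon'}$. Since $\ln58<4.5\le u\gamma$,
$$d\le58e^{u\epsilon'}\qquad\text{and}\qquad d^{1/u}\le e^{\epsilon-\gamma}.\tag{5}$$

Let $F$ be the free group on $d/2$ generators, with identity $o$ and word length $|g|$. A *letter* is a generator or its inverse. With the distance $|g^{-1}g'|$, the group is the $d$-regular tree. Let $\ell,r,m$ be positive integers with $\ell\le m$, to be chosen later, and let $T=\{g:|g|\le5r\}$.

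**The graph** A vertex $v=(v_g)_{g\in T}$ places a string $v_g\in\{0,1\}^m$ at each site of $T$. There are two kinds of edges.

- A *shift edge*, of length $u$, joins $v$ and $w$ if for some letter $s$ we have $w_g=v_{sg}$ whenever $g,sg\in T$.
- A *noise edge*, of length $1$, joins $v$ and $w$ if they differ in at most $m^{2/3}$ bits in total.

An answer consists of a set of $\ell$ positions in $[m]$ and one bit for each. It is correct for $v$ if these are the bits of the root string $v_o$ at those positions.

The shift edges create the threshold. Revealing much about the root string forces a mechanism to give weight to nearby strings too, and their number grows by a factor of about $d$ with each shift. The noise edges stop an analyst from exploiting earlier releases, because they can undo any bounded amount of knowledge about $v$. They barely affect a mechanism that samples a few fresh positions.

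Let $\mu$ be the uniform measure on $V$. To draw a *random shift pair* $(v,w)$, draw independent uniform strings $(z_g)_{g\in F}$ and a uniform letter $s$, and put $v_g=z_g$ and $w_g=z_{sg}$. Both $v$ and $w$ are uniform. Set
$$\lambda=2/\sqrt d,\qquad \nu=2\exp(-m^{1/3}/|T|).$$

**Lemma 5.1.** Let $A,A'\subseteq V$.

1. A random shift pair satisfies $\Pr(v\in A,\,w\in A')\le\mu(A)\mu(A')+\lambda\sqrt{\mu(A)\mu(A')}$.
2. If $\mu(A)\ge1/2$, then all but a $\nu$ fraction of the vertices are joined to $A$ by a noise edge.

The next lemma says that a step below the threshold leaks a bounded amount. The exceptional fraction $\nu$ can be made arbitrarily small without changing that bound.

**Lemma 5.2.** For every vanishing profile $\delta$ and $\eta_1>0$ there is $\kappa\geq0$, independent of $\ell,r,m$, with the following property. For every scrambled mechanism with profile $\delta$, writing $\bar h=\mathbb E_{v\sim\mu}h_v$, all but a $\nu$ fraction of the vertices $v$ satisfy
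$$\mathbb E\,(h_v-e^\kappa\bar h)_+\le C\delta(\epsilon')+\eta_1 .$$

*Proof idea.* Along a shift edge, a small set expands by more than the likelihood is allowed to fall. So raising $\kappa$ enough halves the average excess mass, up to an error of order $\delta(\epsilon')$. Noise edges then extend the bound from half of the vertices to almost all of them. ∎

**Lemma 5.3.** With this $\kappa$ and for uniform $v$, every scrambled $k$-step $\delta$-composition is correct with probability at most
$$k\big(C\delta(\epsilon')+\eta_1\big)+e^{\kappa k}\big(k\nu+2^{-\ell}\big).$$

Above the threshold, one step suffices. Call $v$ *separated* if the strings at any two distinct sites differ in at least $m/4$ bits.

**Lemma 5.4.** Suppose that disjoint sets $A_v\subseteq U^n$ have the first property in Theorem 4.2, that $n>2r$, and that $m^{1/3}>32r$. Then there is a mechanism on all of $U^n$ that

1. is correct with probability at least $c$ on every $X\in A_v$ with $v$ separated;
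2. is both $(\epsilon,\ 2e^{-\gamma r}+4\ell rm^{-1/3})$-DP and $((\ell+1)\ln2,\ 0)$-DP.

*Proof idea.* The strings that can be reached cheaply from a dataset form clusters, arranged like sites of the tree. We choose a cluster with exponentially decaying weights, which are summable by (5), and sample $\ell$ bits of one of its strings. ∎

## 6 Discussion and Conclusion

**Consequences for Accuracy-First Privacy** Ex-post RDP and zCDP make it safe to raise a budget in small increments, but they do not make it effective. For some tasks, any zCDP method that succeeds at moderate total cost must contain one step that costs nearly as much as the one-shot solution. The Brownian mechanism works because of a special property of Gaussian noise, which is not shared even by all GDP mechanisms. The obstruction is also invisible on any single pair of datasets.

**Limitations** Our tasks are constructed for the lower bound. The number of records is enormous, and the compactness argument gives no bound on the size of the universe. The results say nothing about particular applications such as model training. Theorem 3.6 is sharp only as $\alpha\to\infty$, and its constants are not useful at moderate orders. Theorem 3.7 requires a vanishing profile, so it does not cover all $(\epsilon,\delta)$-DP steps. Finding a natural indivisible task is an open problem.

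**Conclusion** Composition turns many small budgets into a large one, but the exchange does not run in reverse. Under zCDP, no finite total of smaller releases replaces one release in general. Under RDP at one large order, the exchange is possible at an exponential price.

## A Missing Proofs

### A.1 The Transfer Theorem

We use the following representation theorem.

**Theorem A.1** (Aldous, 1981; Hoover, 1979; see Kallenberg, 2005, Chapter 7). Let $(Y_i)_{i\in\mathbb N^J}$, with $J$ finite, be a random array with values in a Polish space. Suppose its law is unchanged when the values of each index coordinate are permuted separately. Then there is a measurable $\Phi$ such that the array has the law of
$$\Big(\Phi\big((\xi_{I,i_I})_{I\subseteq J}\big)\Big)_{i\in\mathbb N^J},$$
where the variables $\xi_{I,i_I}$ are independent and uniform on $[0,1]$.

**Proof of Theorem 4.2.**

*Step 1: the encoding.* Partition $[n]$ into sets $C_e$ of size $|e|$, and order $V$. For nonempty $S\subseteq[n]$, let $[v]_S$ be the least vertex reachable from $v$ along edges with $C_e\cap S=\emptyset$. Given $U=[N]$ and *label* functions $R_S\colon U^S\to V$, define
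$$A_v=\{X\in U^n:R_S(X_S)=[v]_S\text{ for all nonempty }S\}.$$
These sets are disjoint because $[v]_{[n]}=v$.

If $X\in A_v$ and $X'\in A_w$ agree exactly on a nonempty set $S$, then $[v]_S=[w]_S$. So a simple path joins $v$ and $w$ using only edges with $C_e\subseteq[n]\setminus S$. Its length is at most $n-|S|$, which proves the first property. We also note that
$$[v]_S=[w]_S\quad\text{if }S\cap C_e=\emptyset\text{ and either }e\text{ joins }v\text{ to }w\text{ or }v=w.\tag{6}$$

*Step 2: choosing the labels.* For each position in $[n]$, draw an infinite sequence of independent uniform records. Each $i\in\mathbb N^n$ then selects a dataset $X^i$, and the label $R_S(X^i_S)$ depends only on $(S,i_S)$.

Consider a pattern that prescribes the labels at $j$ distinct pairs $(S,i_S)$. Let $P(R)$ be its probability over the sampled records. If the functions $R_S$ are independent and uniformly random, then
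$$\mathbb EP(R)=|V|^{-j}+O(1/N),\qquad \mathbb EP(R)^2=|V|^{-2j}+O(1/N),$$
because the records involved are distinct except with probability $O(1/N)$. There are countably many patterns. We can therefore fix label functions along a sequence $N\to\infty$ so that the sampled labels converge in law to independent uniform elements of $V$. In particular, $|A_v|/N^n\to|V|^{-(2^n-1)}$, so each $A_v$ is eventually nonempty.

Suppose the second property fails for infinitely many of these $N$, and fix a violating composition for each. We will construct a scrambled composition that is correct with probability at least $p+\eta$, which is a contradiction.

*Step 3: the limit array.* Include the final answer in the output of step $k$. Fix a reference dataset, and generate the run on it from independent uniform seeds $a_1,\dots,a_k$, one per step. Let $L_j(X;a_1,\dots,a_j)$ be the density of step $j$ on $X$ relative to step $j$ on the reference dataset, evaluated along this run. It exists because $\delta_n$ is vanishing. The transcript on $X$ has density $\prod_jL_j$ relative to the reference transcript. For all $x\ge0$,
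$$1-\delta_n(x)\le\int\min(L_j(X),e^x)\,da_j\le1,\tag{7}$$
$$\int\big(L_j(X)-e^xL_j(X')\big)_+\,da_j\le\delta_{|e|}(x)\quad\text{if }X,X'\text{ agree outside }C_e.\tag{8}$$

Draw an infinite sequence of independent seeds for each step. An index $i\in\mathbb N^{n+k}$ now selects a dataset with its first $n$ coordinates, and a seed for step $j$ with coordinate $n+j$. Let $Y_i$ list the labels of that dataset, the numbers $L_1,\dots,L_k$, and the answer produced from those seeds.

The entries lie in a Polish space that does not depend on $N$. They are tight because $\mathbb EL_j=1$. Pass to a subsequence along which the array converges in law, and represent the limit by Theorem A.1.

Some components of $Y_i$ do not change when certain coordinates of $i$ change. This persists in the limit. Such a component is almost surely a function of the variables $\xi_I$ for which $I$ avoids those coordinates. Thus:

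- the label of $S$ depends only on $\xi_I$ with $I\subseteq S$;
- $L_j$ depends only on $\xi_I$ with $I\subseteq[n+j]$;
- the answer depends only on $\xi_I$ with $I\cap[n]=\emptyset$.

*Step 4: making the labels free variables.* Fix $S$ and a label value, and let $f$ be the indicator of that value minus $1/|V|$. For $t\in S$, let $g_t$ be any function of $(\xi_I)_{I\subseteq S\setminus\{t\}}$ with $|g_t|\le1$. Apply the Cauchy–Schwarz inequality once for each $t\in S$, each time duplicating the variables whose index set contains $t$. This gives
$$\Big|\mathbb E\Big[f\prod_{t\in S}g_t\Big]\Big|^{2^{|S|}}\le\mathbb E\prod_{i_S\in\{1,2\}^S}f_{i_S}=0,$$
where the equality holds because the limiting labels are independent and uniform. Products of the $g_t$ generate the $\sigma$-algebra of $(\xi_I)_{I\subsetneq S}$. So the label of $S$ is uniform conditionally on these variables.

We may therefore generate the array in order of increasing $|S|$, as follows. First draw the label at $(S,i_S)$ uniformly and independently. Then draw $\xi_{S,i_S}$ from its conditional law given that label and the lower variables, using a new uniform variable. Rename the new variable $\xi_{S,i_S}$. In the resulting representation, the labels and all the $\xi$ variables are independent, and $Y_i$ is a fixed function of those attached to $i$.

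Let $\omega_j=(\xi_I)_{I\subseteq[n+j]}$, and write $\omega_j=(\omega_{j-1},\zeta_j)$. Define $L_j^v(\omega_{j-1},\zeta_j)$ to be the value of $L_j$ when each $S$ has label $[v]_S$.

*Step 5: the privacy constraints.* Take two indices that differ exactly on $C_e$, and let $\psi$ be a bounded continuous function of their two values of $L_j$. Suppose $\int\psi\,da_j\le\vartheta$ always holds in the finite models. The average $\bar\psi$ over $M$ values of coordinate $n+j$ then satisfies
$$\mathbb E(\bar\psi-\vartheta)_+\le\|\psi\|_\infty/\sqrt M .$$
This bound passes to the limit. There, the averaged terms are independent and identically distributed given the labels and the variables whose index sets omit $n+j$. By the law of large numbers, the conditional expectation of $\psi$ is at most $\vartheta$ almost surely.

Apply this to both sides of (7) and let $x\to\infty$. We find that $L_j^v(\omega,\cdot)$ is a probability density for almost every past $\omega$.

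Next apply it to bounded truncations of (8). By (6), for every pair $v,w$ occurring in (4), the two indices carry the labels of $v$ and $w$ with positive probability. Hence
$$\mathbb E_{\zeta,\zeta^e}\big(L_j^v(\omega,\zeta)-e^xL_j^w(\omega^e,\zeta^e)\big)_+\le\delta_{|e|}(x)\quad\text{for almost all }(\omega,\omega^e).\tag{9}$$
Here the superscript $e$ means that the variables $\xi_I$ with $I\cap C_e\ne\emptyset$ are resampled.

We can replace $\omega^e$ by $\omega$ in (9). Condition on the past variables that are not resampled. Then $L_j^v(\omega,\cdot)$ and $L_j^w(\omega^e,\cdot)$ are independent random elements of the separable space $L^1$. Inequality (9) is a closed condition on this pair, so it holds on the whole product of their supports. Almost surely $L_j^v(\omega,\cdot)$ lies in the first support and $L_j^w(\omega,\cdot)$ in the second, which proves the claim.

The inequality holds simultaneously for all rational $x$. It extends to all $x$ because its left side is continuous and its right side is nonincreasing.

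So for almost every past, $h_v=L_j^v(\omega,\cdot)$ is a scrambled mechanism, with $\mathcal F_e$ generated by the components of $\zeta$ that are not resampled. On the exceptional null set, put $h_v=1$. Together with the initial randomness $\omega_0$ and the answer, which is a function of $\omega_k$, this defines a scrambled $k$-step $\delta$-composition.

*Step 6: correctness.* In the finite model, the error probability on a uniform element of $A_v$ is
$$\mathbb E\Big[\mathbf 1\{X\in A_v\}\,\mathbf 1\{\text{answer incorrect for }v\}\prod_jL_j\Big]\Big/\Pr(X\in A_v).$$
The integrand is a nonnegative continuous function of one array entry. By Fatou's lemma for weak convergence, the lower limit of this expression is at least the error probability of the scrambled composition on $v$. Averaging over $v$ shows that the scrambled composition is correct with probability at least $p+\eta$. ∎

### A.2 Below the Threshold

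**Proof of Lemma 5.1.** The mean-zero square-integrable functions of $(z_g)_{g\in F}$ have an orthonormal basis of parities, indexed by the finite nonempty subsets of $F\times[m]$. Shifts permute these subsets. They do so freely, since $F$ has no nontrivial element of finite order. Averaging over a random letter is therefore a direct sum of copies of the simple random walk operator on the $d$-regular tree. That operator has norm $2\sqrt{d-1}/d\le\lambda$ (Kesten, 1959). Applying this to the centred indicators of $A$ and $A'$ proves the first claim.

For the second claim, apply McDiarmid's inequality to both tails of the bit distance from $A$, on the cube of dimension $m|T|$. It gives
$$\mu(A)\,\mu\{v:\text{distance from }A\text{ exceeds }t\}\le e^{-t^2/(m|T|)}.$$
Take $t=m^{2/3}$. ∎

**Proof of Lemma 5.2.** Let $W=u\epsilon'$ and
$$G(K)=\mathbb E_{v\sim\mu}\,\mathbb E\,(h_v-e^K\bar h)_+\le1 .$$
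Fix $\eta_0>0$ and put $\vartheta=ue^W\delta(\epsilon')+\eta_0$. Given $K\ge\ln d$, choose $\Delta\ge0$ with $e^{W+K}\delta_u(\Delta)\le\eta_0$, and let $K'=K+W+\Delta$. We claim that
$$G(K')\le\tfrac12G(K)+\tfrac12d\vartheta .\tag{10}$$

Define
$$f(v,\zeta)=\big(h_v(\zeta)-e^{K'}\bar h(\zeta)\big)_+,\qquad f'(w,\zeta)=e^W\big(h_w(\zeta)-e^K\bar h(\zeta)\big)_+ .$$
Let $(v,w)$ be a random shift pair independent of $\zeta$, and let $e$ be its edge. Subadditivity of the positive part gives
$$f(v,\zeta)\le f'(w,\zeta^e)+\big(h_v(\zeta)-e^Wh_w(\zeta^e)\big)_++e^{W+K}\big(\bar h(\zeta^e)-e^\Delta\bar h(\zeta)\big)_+ .$$
By (4) and (1), the second term on the right has expectation at most $ue^W\delta(\epsilon')$. For the third, use convexity, the symmetry of $(\zeta,\zeta^e)$, and the case of equal vertices in (4). Its expectation is at most $\eta_0$. Thus
$$\mathbb E\big(f(v,\zeta)-f'(w,\zeta^e)\big)_+\le\vartheta .\tag{11}$$

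For a level $t>0$, let $A=\{f>t\}$ and $A'=\{f'>t\}$. Write $P_t,P'_t$ for their probabilities, and put
$$E_t=\Pr\big((v,\zeta)\in A,\ (w,\zeta^e)\notin A'\big).$$
We split $P_t$ according to whether $(w,\zeta)\in A'$.

For each fixed $\zeta$, Markov's inequality shows that the section of $A$ has $\mu$-measure at most $e^{-K'}\le\lambda^2$. Applying Lemma 5.1 to the sections, and then the Cauchy–Schwarz inequality, gives
$$\Pr\big((v,\zeta)\in A,\ (w,\zeta)\in A'\big)\le\lambda^2P'_t+\lambda\sqrt{P_tP'_t}\le\tfrac12P_t+\tfrac32\lambda^2P'_t .\tag{12}$$

For the other part, condition on $(v,w)$ and $\mathcal F_e$. Let $a$ and $a'$ be the conditional probabilities of $(v,\zeta)\in A$ and $(w,\zeta)\in A'$. By conditional independence, $E_t=\mathbb E[a(1-a')]$. Since $\lambda^2\le1/2$, we have
$$\min(a,1-a')\le\lambda^{-2}a(1-a')+2\lambda^2a' .$$
Indeed, the first term suffices if $1-a'\ge\lambda^2$, and the second suffices otherwise. Hence
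$$\Pr\big((v,\zeta)\in A,\ (w,\zeta)\notin A'\big)\le\lambda^{-2}E_t+2\lambda^2P'_t .\tag{13}$$

Adding (12) and (13) yields $P_t\le7\lambda^2P'_t+2\lambda^{-2}E_t$. The integrals of $P_t$ and $P'_t$ over $t>0$ are $G(K')$ and $e^WG(K)$, and the integral of $E_t$ is the left side of (11). Since $7\lambda^2e^W=28e^W/d\le1/2$ and $2\lambda^{-2}=d/2$, this proves (10).

Iterating (10) from $K=\ln d$ produces a value $K$ with $G(K)\le d\vartheta+\eta_0$. The sequence of values used depends only on $\delta,\epsilon',u$ and $\eta_0$. By Markov's inequality, at least half of the vertices $v$ satisfy
$$\mathbb E(h_v-e^K\bar h)_+\le2(d\vartheta+\eta_0).$$

By Lemma 5.1, all but a $\nu$ fraction of the vertices $w$ are joined to such a $v$ by a noise edge $e$. Compare $h_w(\zeta)$ successively with $h_v(\zeta^e)$, $h_v(\zeta)$ and $\bar h(\zeta)$, using (4) twice. This gives
$$\mathbb E\big(h_w-e^{K+2\epsilon'}\bar h\big)_+\le(1+e^{\epsilon'})\delta(\epsilon')+2e^{2\epsilon'}(d\vartheta+\eta_0).$$
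By (5), the right side is at most $C\delta(\epsilon')+2e^{2\epsilon'}(d+1)\eta_0$. Choose $\eta_0$ so that the last term is at most $\eta_1$, and set $\kappa=K+2\epsilon'$. ∎

**Proof of Lemma 5.3.** Let $h_{j,v}$ be the density of step $j$ given the past, and $\bar h_j$ its average over $v$. Let $V_j$ be the set of vertices that violate the bound of Lemma 5.2 at this step. It depends on the past, but always has $\mu(V_j)\le\nu$. Define
$$\tilde h_{j,v}=\mathbf 1\{v\notin V_j\}\min(h_{j,v},\,e^\kappa\bar h_j).$$

Let $Q_j$ be the measure on $v$ and the transcript up to step $j$ obtained by replacing each $h_{i,v}$ with $\tilde h_{i,v}$. It is dominated by the true joint law. It is also dominated by $e^{\kappa j}$ times the law obtained by using the densities $\bar h_i$. Under that last law, the transcript is independent of the uniform vertex $v$.

Consider the mass lost in passing from $Q_{j-1}$ to $Q_j$. On $v\notin V_j$, it is at most $C\delta(\epsilon')+\eta_1$. On $v\in V_j$, it is at most $e^{\kappa(j-1)}\nu$, by the second domination. So $Q_k$ accounts for all but $k(C\delta(\epsilon')+\eta_1+e^{\kappa k}\nu)$ of the true probability.

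An answer independent of $v$ is correct with probability $2^{-\ell}$. Correct answers therefore have $Q_k$-mass at most $e^{\kappa k}2^{-\ell}$. Adding the lost mass proves the lemma. ∎

### A.3 Above the Threshold

**Proof of Lemma 5.4.**

*Step 1: aligning nearby datasets.* Suppose $X\in A_v$ and $X'\in A_w$ are at distance $D\le2r$. There is a path of length at most $D$ from $v$ to $w$. Multiply the letters of its shift edges, in order, to obtain $\sigma\in F$ with $u|\sigma|\le D$. Following one string backwards along the path shows that
$$w_g\text{ and }v_{\sigma g}\text{ differ in at most }2rm^{2/3}\text{ bits whenever }|g|\le3r.\tag{14}$$
All sites visited have length at most $5r$, so they lie in $T$. We say that $\sigma$ *aligns* $X'$ with $X$.

*Step 2: clusters.* For any dataset $X$, define the *cost* of a string $z$ by
$$\operatorname{cost}_X(z)=\min\{\operatorname{dist}(X,X')+u|g|:\ X'\in A_w,\ w\text{ separated},\ w_g=z\},$$
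with $\min\emptyset=\infty$. It changes by at most one between neighbouring datasets. Call two strings *close* if they differ in at most $4rm^{2/3}$ bits.

We claim that closeness is an equivalence relation on the strings of cost at most $r$. Call its classes *clusters*, and give each the least cost of its members. We also claim that for $0\le t\le r$,
$$\#\{\text{clusters of cost at most }t\}\le2d^{t/u}\le2e^{(\epsilon-\gamma)t}.\tag{15}$$

If no string has cost at most $r$, there is nothing to prove. Otherwise, fix $X_0\in A_v$ within distance $r$ of $X$, with $v$ separated. Consider a string of cost at most $r$, witnessed by $(X_1,g_1)$, and let $\sigma_1$ align $X_1$ with $X_0$. By (14), the string is within $2rm^{2/3}$ bits of $v_{\sigma_1g_1}$. We call $\sigma_1g_1$ its *site*. Since $v$ is separated and $m/4>8rm^{2/3}$, the site is unique, and two strings are close exactly when their sites agree. This proves the first claim.

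Take a second string, witnessed by $(X_2,g_2)$, and let $\sigma$ align $X_2$ with $X_1$. Since $|\sigma g_2|\le3r$, two applications of (14) place this string within $4rm^{2/3}$ bits of $v_{\sigma_1\sigma g_2}$. By separation, its site is $\sigma_1\sigma g_2$. The tree distance between the two sites is $|g_1^{-1}\sigma g_2|$, and
$$u\,|g_1^{-1}\sigma g_2|\le u|g_1|+\operatorname{dist}(X_1,X)+\operatorname{dist}(X,X_2)+u|g_2| .$$
The right side is the sum of the two costs. So the sites of cost at most $t$ form a set of diameter at most $2t/u$.

A set of diameter $D$ in the $d$-regular tree lies within distance $D/2$ of a vertex or of the midpoint of an edge. As $d\ge4$, it has at most $2d^{D/2}$ elements. Together with (5), this proves (15).

*Step 3: the mechanism.* Represent each cluster by one of its cheapest strings. Select a cluster of cost $t$ with probability $ce^{-\epsilon t}$, and select nothing with the remaining probability. By (15), the total selection probability is
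$$s_X\le2c\sum_{t\ge0}e^{-\gamma t}=\tfrac12 .$$
Draw a uniform set of $\ell$ positions. Return it with the corresponding bits of the selected representative, or with uniform bits if nothing was selected.

If $X\in A_v$ with $v$ separated, then $v_o$ is the only string of cost zero. It is selected with probability $c$, which proves the first assertion.

*Step 4: privacy.* Relative to the uniform distribution on answers, the output density lies in $[1/2,2^\ell]$. So the mechanism is $((\ell+1)\ln2,0)$-DP.

Let $X,X'$ be neighbours. We bound $H_\epsilon$ by splitting the output law on $X$ into three parts.

First, consider a cluster of $X$ with cost $t<r$. Its representative belongs to a cluster of $X'$ with cost at most $t+1$, whose selection probability is smaller by a factor of at most $e^\epsilon$. Distinct clusters of $X$ are matched to distinct clusters of $X'$, because their representatives are not close. Matched representatives are close, so their sampled answers differ with probability at most $4\ell rm^{-1/3}$. These clusters contribute at most $4\ell rm^{-1/3}$ in total.

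Second, by (15), the clusters of cost exactly $r$ have total probability at most $e^{-\gamma r}$.

Third, the same matching in the reverse direction gives $s_{X'}\le e^\epsilon s_X+e^{-\gamma r}$. Hence the weights of the uniform parts satisfy
$$1-s_X\le1-e^{-\epsilon}s_{X'}+e^{-\gamma r}\le e^\epsilon(1-s_{X'})+e^{-\gamma r},$$
where the last inequality uses $s_{X'}\le1/2$. This part contributes at most $e^{-\gamma r}$.

Adding the three contributions proves the lemma. ∎

### A.4 The Main Theorems

**Proof of Theorem 3.7.** Choose the parameters in the following order.

1. Take $\kappa$ from Lemma 5.2 with $\eta_1=\eta/(5k)$.
2. Choose $\ell$ with $e^{\kappa k}2^{-\ell}\le\eta/5$, and put $\delta_0=\delta^*((\ell+1)\ln2)>0$.
3. Choose $r$ with $2e^{-\gamma r}\le\delta_0/2$.
4. Choose $m\ge\ell$ so large that Lemma 5.4 applies, $4\ell rm^{-1/3}\le\delta_0/2$, $ke^{\kappa k}\nu\le\eta/5$, and $|T|^2e^{-m/8}\le\eta/5$.

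By Lemma 5.3, scrambled compositions are correct with probability at most $Ck\delta(\epsilon')+3\eta/5$. Apply Theorem 4.2 with slack $\eta/5$ to obtain the sets $A_v$. Let $\pi$ draw $v$ uniformly and then $X$ uniformly from $A_v$.

If $X\in A_v$ with $v$ separated, call an answer accurate when it is correct for $v$. On all other datasets, call every answer accurate. By Hoeffding's inequality, a uniform vertex fails to be separated with probability at most $|T|^2e^{-m/8}\le\eta/5$. This proves the second property.

The mechanism of Lemma 5.4 is accurate with probability at least $c$ on every dataset. Its divergence $H_x$ is at most $\delta_0\le\delta^*(x)$ for $\epsilon\le x\le(\ell+1)\ln2$, and zero for larger $x$. This proves the first property. ∎

**Proof of Lemma 3.3.** Group consecutive steps into blocks, closing a block as soon as its reported costs sum to more than $\theta$. Each block then has total cost at most $b+\theta$.

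Fix the history before a block, and fix neighbours $X,X'$. Let $\Lambda_i$ be the conditional likelihood ratio of step $i$. By Definition 2.2, the running product of $e^{(1-\alpha)\epsilon_i}\Lambda_i^\alpha$ is a nonnegative supermartingale under $X'$. Stopping it at the end of the block gives
$$\mathbb E\prod_i\Lambda_i^\alpha\le e^{(\alpha-1)(b+\theta)},$$
so the block is $(\alpha,b+\theta)$-RDP. For zCDP, apply the same argument with $\epsilon_i=\alpha\rho_i$ for every $\alpha$. This is the usual filter argument (Feldman and Zrnic, 2021; Räisä et al., 2025, Theorems 4.3 and 4.4).

If the total cost is at most $B$, the run ends within $k$ blocks. Run the first $k$ blocks, and return a fixed output if the run has not ended. ∎

The remaining two proofs use the *$t$-fold version* of the task in Theorem 3.7. Its datasets consist of $t$ disjoint groups of $n$ records. An output gives an answer for each group, and is accurate if at least one of these is accurate.

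Fixing all groups but one turns a $k$-step $\delta$-composition into such a composition for the original task. By a union bound, under $\pi^t$ it is accurate with probability at most
$$t\big(Ck\delta(\epsilon')+\eta\big).\tag{16}$$
The same bound therefore holds on some dataset. On the other hand, running a mechanism independently on each group preserves its privacy guarantee, since neighbours differ in only one group.

**Proof of Theorem 3.4.** Let $\theta=(\rho-b)/2$, $\rho_1=b+\theta<\rho$ and $k=\lfloor B/\theta\rfloor+1$. Let $\delta$ be the profile (2) for $\rho_1$-zCDP, and let $\delta^*=\delta^{\mathrm G}$ be the profile (3).

For a large $\epsilon$, put $\epsilon'=\epsilon-9$. Then $u=1$, $c\ge1/5$ and $C=120e^{4\epsilon'}$. Set
$$q=\delta^{\mathrm G}(\epsilon),\qquad t=\lceil5q^{-1}\ln(1/\beta)\rceil .$$
Since $q\ge(1-e^{-1})\Pr(G\ge\epsilon+1)$, we have $\ln t\le\epsilon^2/(4\rho)+O(\epsilon)$. Therefore
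$$\ln\big(tCk\,\delta(\epsilon')\big)\le\frac{\epsilon^2}{4\rho}-\frac{\epsilon^2}{4\rho_1}+O(\epsilon)\longrightarrow-\infty\qquad\text{as }\epsilon\to\infty .$$
Fix $\epsilon$ with $tCk\delta(\epsilon')\le\beta/2$. Apply Theorem 3.7 with $\eta=\beta/(2t)$, and take the $t$-fold task. Lemma 3.3 and (16) give the second property.

For the first property, treat the groups independently. On each, run the mechanism of Theorem 3.7 with probability $q$, and otherwise return a fixed answer. For $x<\epsilon$, the resulting divergence $H_x$ is at most $q\le\delta^{\mathrm G}(x)$. For $x\ge\epsilon$, it is at most $\delta^{\mathrm G}(x)$ by convexity. So the mechanism is $\sqrt{2\rho}$-GDP. It is inaccurate with probability at most $(1-q/5)^t\le\beta$. ∎

**Proof of Theorem 3.6.** For the first part, let
$$q=\frac{e^{(\alpha-1)b}-1}{e^{(\alpha-1)\epsilon}-1}.$$
Consider the step that runs the given mechanism with probability $q$ and otherwise returns a special symbol. The $\alpha$th moment of its likelihood ratio is at most $1-q+qe^{(\alpha-1)\epsilon}=e^{(\alpha-1)b}$, so it is $(\alpha,b)$-RDP. Repeat it until the mechanism runs, for at most $\lceil q^{-1}\ln(1/\beta)\rceil$ rounds. With probability at least $1-\beta$ it does run, and its output then has exactly the required law.

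For the second part, let
$$\theta=\tau/5,\qquad B=e^{(\alpha-1)(\epsilon-b-\tau)},\qquad k=\lfloor B/\theta\rfloor+1 .$$
We apply Theorem 3.7 at the levels $\epsilon-3\theta<\epsilon-2\theta$. Its constants $c$ and $C$ do not depend on $\alpha$. Let $t=\lceil c^{-1}\ln(1/\beta)\rceil$ and $\eta=\beta/(2t)$, and let $\delta$ be the profile (2) for $(\alpha,b+\theta)$-RDP. Then
$$tCk\,\delta(\epsilon-3\theta)\le tC(1+1/\theta)\,e^{-(\alpha-1)\theta},$$
which is at most $\beta/2$ for all sufficiently large $\alpha$. Lemma 3.3 and (16) give the lower bound for the $t$-fold task, whichever $\delta^*$ we choose.

Choose $\delta^*(x)=ae^{-\alpha x}$ for a small $a>0$. Let $\mathcal L$ be the privacy loss of the mechanism in Theorem 3.7 between two neighbours. Since $H_x=\mathbb E(1-e^{x-\mathcal L})_+$, for $x\ge\epsilon-2\theta$ we have
$$\Pr(\mathcal L>x+\theta)\le\frac{ae^{-\alpha x}}{1-e^{-\theta}} .$$
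Integrating this tail gives
$$\mathbb E\,e^{(\alpha-1)\mathcal L}\le e^{(\alpha-1)(\epsilon-\theta)}+\frac{a(\alpha-1)e^{(\alpha-1)\theta}}{1-e^{-\theta}}\int_{\epsilon-2\theta}^\infty e^{-x}\,dx .$$
For small enough $a$, this is at most $e^{(\alpha-1)\epsilon}$, so the mechanism is $(\alpha,\epsilon)$-RDP. Running it on every group keeps this guarantee, and the result is inaccurate with probability at most $(1-c)^t\le\beta$. ∎
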